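\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Adaptive Composition for Accuracy-first Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst who needs an answer of a given accuracy can use the Brownian mechanism to lower the noise gradually, and is charged only for the noise level at which she stops. Rogers, Samorodnitsky, Wu and Ramdas proved that such mechanisms can be adaptively interleaved with approximate zero-concentrated differentially private mechanisms under a single privacy budget. The known routes to this theorem analyze the likelihood ratio of the whole transcript and then convert a R\'enyi bound into differential privacy. We give a proof from the definitions that does neither. It consists of one completed square and one induction, carried out on the differential privacy inequality itself with $\eps$ ranging over all real numbers. The proof covers the full theorem, including adaptively chosen failure probabilities and an unbounded number of rounds.
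\end{abstract}

\section{Introduction}

Differential privacy ordinarily asks the analyst to choose the amount of noise before she knows whether the answer will be useful. \emph{Accuracy-first} mechanisms \cite{Ligett17,Whitehouse22} reverse this order. The Brownian mechanism \cite{Whitehouse22}, for example, shows her a statistic with less and less Gaussian noise until she is satisfied. Its privacy cost is therefore known only \emph{ex post}, once the outcome has been seen.

Most analyses involve many queries, so these costs have to be accounted for together with those of ordinary private mechanisms. The main theorem of Rogers, Samorodnitsky, Wu and Ramdas \cite[Theorem 6]{Rogers23} shows that the obvious accounting is valid. Charge $1/(2t)$ for a Brownian mechanism that stops at variance $t$, and charge $\rho_n$ for a mechanism that satisfies $\delta_n$-approximate $\rho_n$-zero-concentrated differential privacy (zCDP). If the charges never total more than $\rho$ and the $\delta_n$ never total more than $\delta$, then the interaction has the differential privacy guarantee of one $\delta$-approximate $\rho$-zCDP mechanism. Their proof stops a backward martingale inside each Brownian round, multiplies the results into a forward supermartingale, and stops again.

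The simplest route we know in the current literature goes through the work of R\"ais\"a, Koskela and Honkela \cite{Raisa26}. Their results on ex-post R\'enyi privacy (Theorems 4.3 and 4.4 and Corollary 5.3) yield the case of $\delta=0$ and a bounded number of rounds. The full theorem can be assembled from five ingredients:
\begin{enumerate}
\itemsep=0em
\item[(i)] the equality in law between the Brownian mechanism and precision-weighted averages of independent Gaussian releases \cite[Theorem 5.2]{Raisa26};
\item[(ii)] the R\'enyi divergence between two Gaussians;
\item[(iii)] a decomposition of the law of the transcript into a good part and a failure part \cite{Whitehouse23};
\item[(iv)] a fully adaptive R\'enyi composition theorem for the good part \cite{Feldman21,Lecuyer21,Whitehouse23};
\item[(v)] the conversion from approximate zCDP to differential privacy \cite{Bun16}.
\end{enumerate}

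This note replaces the five ingredients with two short computations.
\begin{itemize}
\item Lemma~\ref{lem:comp} does the work of (iii), (iv) and (v) at once. It proves the differential privacy inequality by conditioning on the first outcome. All that remains of the conversion is the base case, which says that one of $e^{\eps}$ and $e^{-\lambda\eps}$ is at least $1$.
\item Lemma~\ref{lem:bm} makes (i) unnecessary. The completed square behind (ii) applies as it stands to the stopped Brownian mechanism, and produces the density of the same mechanism at another center.
\end{itemize}
The main technical point is the choice of induction hypothesis. With it, we never form a density, a privacy loss or a mixture decomposition for more than one round. We use no martingales and quote no privacy results.

Several of the ideas have earlier sources. Conditioning on the first outcome and subtracting its privacy loss from a real-valued $\eps$ is the recursion that Dong, Durfee and Rogers \cite{Dong19} use for optimal composition. Regehr et al.\ \cite{Regehr26} develop a general recursive theory of privacy filters, in which the remaining budget is updated according to the query issued. Here it also depends on that query's outcome. The one-round moment condition that we use is the ex-post R\'enyi inequality of Ghazi et al.\ \cite{Ghazi25} and of \cite{Raisa26}. Both papers prove that it composes, and the proof in \cite{Raisa26} already avoids martingales. The factorization of the Brownian density is the familiar noise reduction property \cite{Koufogiannis17,Whitehouse22,Rogers23}; see also \cite{Andersson25} for an elementary treatment. Integrating a stopped likelihood ratio by changing the parameter is a classical device of sequential analysis \cite{Wald47}. What we add is the closed-form induction hypothesis \eqref{eq:main}, which carries outcome-dependent costs and failure probabilities together, and the proof that results from it.

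\section{Preliminaries}

We fix a set $\cX$ of datasets with a symmetric neighboring relation $x\sim x'$. All sets, functions and selection rules are taken to be measurable.

\begin{definition}[Differential Privacy \cite{Dwork06a,Dwork06b}]
A mechanism $A:\cX\to\cY$ is $(\eps,\delta)$-DP if $\Pr[A(x)\in E]\le e^{\eps}\Pr[A(x')\in E]+\delta$ whenever $x\sim x'$ and $E\subseteq\cY$.
\end{definition}

\subsection{Zero-concentrated DP}

For $\lambda>0$, the R\'enyi divergence of order $\lambda+1$ is
\[
D_{\lambda+1}(P\|Q)=\frac1\lambda\log\int\Big(\frac{dP}{dQ}\Big)^{\lambda}\,dP
\]
when $P\ll Q$, and is infinite otherwise.

\begin{definition}[Approximate zCDP \cite{Bun16,Whitehouse23}]\label{def:zcdp}
Let $\rho\ge0$ and $\delta\in[0,1]$. A mechanism $A$ is $\delta$-approximate $\rho$-zCDP if for all $x\sim x'$ there are probability measures $P',P'',Q',Q''$ with
\begin{equation}\label{eq:mix}
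A(x)\sim(1-\delta)P'+\delta P'',\qquad A(x')\sim(1-\delta)Q'+\delta Q'',
\end{equation}
such that $D_{\lambda+1}(P'\|Q')$ and $D_{\lambda+1}(Q'\|P')$ are at most $(\lambda+1)\rho$ for every $\lambda>0$.
\end{definition}

\subsection{Adaptive sequences and privacy filters}

In an \emph{adaptive sequence} $(A_n)_{n\ge1}$, the mechanism $A_n(\cdot\,;y_{1:n-1})$ of round $n$ is a function of the earlier outcomes $y_{1:n-1}$, and so are its type and all its parameters. A \emph{transcript} is a sequence in which each $y_n$ lies in the outcome space of the mechanism selected by $y_{1:n-1}$. An analyst's random coins can be included as rounds that ignore the data. A \emph{privacy filter} \cite{Rogers16} is a stopping rule $N$ for which the stopped transcript $A_{1:N}$ meets a prescribed DP guarantee.

\section{Ex-post Private Mechanisms}

To treat both kinds of round alike, we let the zCDP parameter be a function of the outcome. When $\delta=0$, the inequality below is the ex-post R\'enyi condition of \cite{Ghazi25,Raisa26}, imposed at every order.

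\begin{definition}[Ex-post Cost]\label{def:cost}
Let $c:\cY\to[0,\infty)$ and $\delta\in[0,1]$. A mechanism $A:\cX\to\cY$ \emph{has cost $(c,\delta)$} if for all $x\sim x'$ there are a decomposition \eqref{eq:mix} and a function $\cL:\cY\to\R$ such that
\begin{equation}\label{eq:cost}
dQ'=e^{-\cL}\,dP'\qquad\text{and}\qquad \int e^{\lambda\cL-\lambda(\lambda+1)c}\,dP'\le1\quad\text{for all }\lambda>0.
\end{equation}
\end{definition}

A $\delta$-approximate $\rho$-zCDP mechanism has the constant cost $(\rho,\delta)$. Indeed, its two divergences are finite, so $P'$ and $Q'$ have the same null sets and we may take $\cL=\log(dP'/dQ')$. The inequality in \eqref{eq:cost} then restates $D_{\lambda+1}(P'\|Q')\le(\lambda+1)\rho$.

The mechanism whose cost will vary with the outcome is the following.

\begin{definition}[Brownian Mechanism \cite{Whitehouse22}]\label{def:bm}
Fix a statistic $f:\cX\to\R^d$ and times $t^{(1)}>\dots>t^{(K)}>0$. Fix also a \emph{stopping function}, meaning a map $T:(\R^d)^K\to\{1,\dots,K\}$ for which there are sets $S_k\subseteq(\R^d)^k$ with $T(z)=k$ if and only if $z_{1:k}\in S_k$.\footnote{In \cite{Rogers23}, $T$ is required to be a stopping time of the released values. This gives such sets $S_k$ at least up to null sets. That is enough, because the law of $Z$ is equivalent to Lebesgue measure for every center.} Let $B$ be a standard Brownian motion in $\R^d$. The \emph{run with center $a\in\R^d$} sets $Z_j=a+B(t^{(j)})$ and outputs $Z_{1:T(Z)}$. On input $x$, the Brownian mechanism performs the run with center $f(x)$.
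\end{definition}

We leave the times out of the output, since its length determines them. We say that $f$ has \emph{sensitivity at most $1$} if $\|f(x)-f(x')\|\le1$ in the Euclidean norm for all $x\sim x'$.

\section{General Composition by Induction}

The next lemma is stated for every real $\eps$, although we will apply it only to a positive one. This lets us subtract the privacy loss of the first round from $\eps$, however large that loss is.

\begin{lemma}\label{lem:comp}
Let $A_1,\dots,A_n$ be an adaptive sequence in which $A_i(\cdot\,;y_{1:i-1})$ has cost $(c_i(y_{1:i-1},\cdot),\delta_i(y_{1:i-1}))$. Suppose that $\sum_i c_i\le\rho$ and $\sum_i\delta_i\le\delta$ along every transcript. Let $P$ and $Q$ be the laws of the transcript on neighbors $x$ and $x'$. Then for all $\lambda>0$, all $\eps\in\R$ and all events $E$,
\begin{equation}\label{eq:main}
P(E)\le e^{\eps}Q(E)+\delta+e^{\lambda(\lambda+1)\rho-\lambda\eps}.
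\end{equation}
\end{lemma}

\begin{proof}
Write $\beta$ for the last term of \eqref{eq:main}, and note that the hypotheses force $\rho,\delta\ge0$. We use induction on $n$.

If $n=0$, there is only the empty transcript, so $P(E)=Q(E)\in\{0,1\}$. The claim holds because $e^{\eps}\ge1$ when $\eps\ge0$, and $\beta\ge1$ when $\eps\le0$.

If $n\ge1$, take $P',P'',Q',Q''$ and $\cL$ from Definition~\ref{def:cost} for the first round. Let $u(y)$ and $v(y)$ be the probabilities of ending in $E$, on $x$ and on $x'$ respectively, when the interaction continues from the first outcome $y$. This continuation has $n-1$ rounds and obeys the budgets $\rho-c_1(y)$ and $\delta-\delta_1$. The induction hypothesis, with $\eps-\cL(y)$ in place of $\eps$, gives
\[
u(y)\le e^{\eps}e^{-\cL(y)}v(y)+(\delta-\delta_1)+\beta\,e^{\lambda\cL(y)-\lambda(\lambda+1)c_1(y)}.
\]
Integrating against $P'$ and using both parts of \eqref{eq:cost}, we obtain
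\[
\int u\,dP'\le e^{\eps}\int v\,dQ'+(\delta-\delta_1)+\beta.
\]
Since $u\le1$, $v\ge0$ and $\delta-\delta_1+\beta\ge0$, the decomposition \eqref{eq:mix} of the first round now gives
\[
P(E)\le(1-\delta_1)\int u\,dP'+\delta_1
\le e^{\eps}(1-\delta_1)\int v\,dQ'+\delta+\beta
\le e^{\eps}Q(E)+\delta+\beta.\qedhere
\]
\end{proof}

\section{Brownian Noise Reduction Mechanisms}

It remains to find the cost of a Brownian round and to choose $\lambda$.

\subsection{Moving the Center}

\begin{lemma}\label{lem:bm}
If $f$ has sensitivity at most $1$, then the Brownian mechanism has cost $(c,0)$, where $c(z_{1:k})=1/(2t^{(k)})$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. In the run with center $a$, for each fixed $k$, the value $Z_k$ and the increments $Z_j-Z_{j+1}$ for $j<k$ are independent Gaussians. Thus $Z_{1:k}$ has density
\[
p_a(z_{1:k})=\varphi_{t^{(k)}}(z_k-a)\prod_{j<k}\varphi_{t^{(j)}-t^{(j+1)}}(z_j-z_{j+1}).
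\]
The run outputs $Z_{1:k}$ exactly when $Z_{1:k}\in S_k$. Hence $p_a$ is also the density of the output on the disjoint union $S=\bigsqcup_k S_k$, with Lebesgue measure on each piece. In particular, $\int_S p_a=1$ for \emph{every} $a\in\R^d$.

Now put $a=f(x)$, $b=f(x')$ and $\cL=\log(p_a/p_b)$, so that the first part of \eqref{eq:cost} holds for the two output laws. Given $\lambda>0$, let $m=a+\lambda(a-b)$. Completing the square gives
\[
(\lambda+1)\|z-a\|^2-\lambda\|z-b\|^2=\|z-m\|^2-\lambda(\lambda+1)\|a-b\|^2 .
\]
Only the first factor of $p_a$ involves the center, and $\|a-b\|\le1$. Therefore
\[
e^{\lambda\cL}p_a=p_a^{\lambda+1}p_b^{-\lambda}=e^{\lambda(\lambda+1)\|a-b\|^2c}\,p_m\le e^{\lambda(\lambda+1)c}\,p_m ,
\]
and so $\int_S e^{\lambda\cL-\lambda(\lambda+1)c}\,p_a\le\int_S p_m=1$.
\end{proof}

\subsection{The Unified Privacy Filter}

\begin{theorem}[{Rogers, Samorodnitsky, Wu and Ramdas \cite[Theorem 6]{Rogers23}}]\label{thm:main}
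Let $\rho>0$ and $\delta\ge0$. Let $(A_n)_{n\ge1}$ be an adaptive sequence in which each round is of one of two types.
\begin{itemize}
\itemsep=0em
\item $A_n$ is $\delta_n$-approximate $\rho_n$-zCDP. In this case put $c_n=\bar c_n=\rho_n$.
\item $A_n$ is a Brownian mechanism with a statistic of sensitivity at most $1$, times $t_n^{(1)}>\dots>t_n^{(k_n)}>0$ and stopping function $T_n$. In this case put $c_n=1/(2t_n^{(T_n)})$, $\bar c_n=1/(2t_n^{(k_n)})$ and $\delta_n=0$.
\end{itemize}
Assume that the largest possible charge of each round fits in the remaining budget:
\begin{equation}\label{eq:budget}
\bar c_n\le\rho-\sum_{i<n}c_i .
\end{equation}
Define, with $\inf\emptyset=\infty$,
\[
N=\inf\Big\{n\ge0:\ \sum_{i\le n+1}\delta_i>\delta\ \text{ or }\ \sum_{i\le n}c_i=\rho\Big\}.
\]
Then $A_{1:N}$ is $\big(\rho+2\sqrt{\rho\log(1/\delta'')},\ \delta+\delta''\big)$-DP for every $\delta''\in(0,1)$.
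\end{theorem}

\begin{proof}
Whether $n\le N$ is determined by $y_{1:n-1}$. We may therefore replace every round after $N$ with a mechanism that outputs a new symbol $\bot$ at cost $(0,0)$. The padded transcript determines $A_{1:N}$. Let $P$ and $Q$ be its laws on neighbors $x$ and $x'$.

Round $n$ has cost $(c_n,\delta_n)$, by Lemma~\ref{lem:bm} and the observation after Definition~\ref{def:cost}. The partial sums of the $c_n$ are at most $\rho$, by \eqref{eq:budget} and $c_n\le\bar c_n$. Those of the $\delta_n$ are at most $\delta$, by the definition of $N$. Choose
\[
\lambda=\sqrt{\log(1/\delta'')/\rho},\qquad \eps=\rho+2\lambda\rho,
\]
so that $\lambda(\lambda+1)\rho-\lambda\eps=-\lambda^2\rho=\log\delta''$. Lemma~\ref{lem:comp} gives
\[
P(E)\le e^{\eps}Q(E)+\delta+\delta''
\]
for every event $E$ determined by finitely many rounds. These events form an algebra, and the inequality is preserved under increasing unions and decreasing intersections. By the monotone class theorem it holds for all events.
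\end{proof}

\begin{remark}
The statement in \cite{Rogers23} has the larger value $\eps=\rho+2\sqrt{2\rho\log(1/\delta'')}$, and so follows from the one above. We claim no novelty for the smaller constant, which is the one their argument leads to. That argument also passes through the claim that $A_{1:N}$ is $\delta$-approximate $\rho$-zCDP. We did not need this claim, but Appendix~\ref{app:zcdp} recovers it by the same induction.
\end{remark}

\begin{remark}\label{rem:kappa}
Let $\kappa=\max_{w\ge0}(w^{\lambda}-w^{\lambda+1})=\lambda^\lambda/(\lambda+1)^{\lambda+1}$, where the maximum is attained at $w=\lambda/(\lambda+1)$. Taking $w=e^{\eps}$ shows that $1\le e^{\eps}+\kappa e^{-\lambda\eps}$. The base case of Lemma~\ref{lem:comp} thus holds with $\kappa\beta$ in place of $\beta$, and the inductive step is unchanged. This gives the sharper conversion of Canonne, Kamath and Steinke \cite{Canonne20} with no further work.
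\end{remark}

\section{Conclusion}

The unified privacy filter of \cite{Rogers23} follows from two facts. The inequality \eqref{eq:main} survives the addition of a first round, and a stopped Brownian mechanism has total probability one wherever it is centered. Only the second fact involves Gaussian noise. Any other accuracy-first mechanism can therefore share the same budget once the one-round condition \eqref{eq:cost} has been checked for it.

\appendix

\section{Approximate zCDP of the Transcript}\label{app:zcdp}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It runs the induction of Lemma~\ref{lem:comp} on test functions in place of events. A related description of R\'enyi divergence by test functions was used for composition by Lyu \cite{Lyu22}, and the mixture step is that of \cite{Whitehouse23}. As in the definition used in \cite{Rogers23}, we take the components $P_n',Q_n'$ of round $n$ to be transition kernels in the history.

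\begin{lemma}
In the setting of Theorem~\ref{thm:main} with $\delta<1$, the mechanism $A_{1:N}$ is $\delta$-approximate $\rho$-zCDP.
\end{lemma}

\begin{proof}
Pad the transcript as before, and let $P$ and $Q$ be its laws on $x$ and $x'$. Let $P'$ and $Q'$ be the laws obtained by drawing every round from $P_n'$ and from $Q_n'$, respectively. Along each transcript, $\prod_{i\le n}(1-\delta_i)\ge1-\delta$. Hence $P\ge(1-\delta)P'$ and $Q\ge(1-\delta)Q'$ on events determined by finitely many rounds, and then on all events by the monotone class theorem. This gives \eqref{eq:mix}.

Fix $\lambda>0$ and let $\kappa$ be as in Remark~\ref{rem:kappa}. We claim that every bounded function $g\ge0$ of the transcript satisfies
\begin{equation}\label{eq:test}
\E_{P'}[g^{\lambda}]\le\E_{Q'}[g^{\lambda+1}]+\kappa\,e^{\lambda(\lambda+1)\rho}.
\end{equation}
Suppose first that $g$ depends only on the first $n$ rounds. We use induction on $n$, over all adaptive sequences and budgets $\rho\ge0$. For $n=0$, the claim follows from the definition of $\kappa$. For $n\ge1$, let $\cL$ be the function in \eqref{eq:cost} for the first round. Apply the induction hypothesis to the continuation from $y$ and the function $e^{-\cL(y)}g(y,\cdot)$, and multiply by $e^{\lambda\cL(y)}$:
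\[
\E_{P'}[g^{\lambda}\mid y]\le e^{-\cL(y)}\,\E_{Q'}[g^{\lambda+1}\mid y]+\kappa\,e^{\lambda(\lambda+1)\rho}\,e^{\lambda\cL(y)-\lambda(\lambda+1)c_1(y)}.
\]
Integrating against $P_1'$ and using \eqref{eq:cost} gives \eqref{eq:test}. A general bounded $g\ge0$ is a $(P'+Q')$-almost everywhere limit of uniformly bounded nonnegative functions of finitely many rounds, so \eqref{eq:test} extends to it by dominated convergence.

If $Q'(E)=0$, then taking $g=M\mathbf 1_E$ and letting $M\to\infty$ shows that $P'(E)=0$. Thus $\ell=dP'/dQ'$ exists. For $g=\frac{\lambda}{\lambda+1}\,\ell\,\mathbf 1_{\{\ell\le M\}}$, inequality \eqref{eq:test} becomes
\[
\kappa\int_{\{\ell\le M\}}\ell^{\lambda+1}\,dQ'\le\kappa\,e^{\lambda(\lambda+1)\rho}.
\]
Letting $M\to\infty$ gives $D_{\lambda+1}(P'\|Q')\le(\lambda+1)\rho$. In both types of round, \eqref{eq:cost} also holds with $P_n'$ and $Q_n'$ exchanged and $\cL$ negated, so the same bound holds for $D_{\lambda+1}(Q'\|P')$. The bounds at order $1$ follow by letting $\lambda\downarrow0$.
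\end{proof}

\end{document}
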